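# Query Learning of All Deterministic ω-Tree Languages in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every language of infinite trees recognized by a deterministic parity tree acceptor can be learned exactly from membership and equivalence queries in randomized quasi-polynomial time. The number of priorities is unrestricted, and the language need not be derived from an ω-word language. Examples are ordinary regular trees, and hypotheses are alternating parity tree acceptors. The previous result for infinite trees, due to Angluin, Antonopoulos and Fisman, covers the languages derived from weak regular ω-word languages, in polynomial time. We also show that, for every regular ω-word language, yes/no subset queries suffice to construct a counterexample to an inclusion in quasi-polynomial time.

## 1. Introduction

In query learning, an algorithm identifies an unknown language by questioning a teacher. A membership query asks whether an example belongs to the language. An equivalence query proposes a hypothesis, and the teacher either confirms it or supplies a counterexample. Regular languages of finite words are learnable in this way in polynomial time [1], and so are those of finite trees [6].

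Infinite objects are harder, because the states of an acceptor are not determined by the right congruence of its language. Maler and Pnueli [11] learn the weak regular ω-word languages in polynomial time. The algorithms for all regular ω-word languages in [3, 7] use representations that can be exponentially larger than a deterministic acceptor. The algorithm in [12] asks additional queries about the target acceptor itself. See [4] for a survey.

Infinite trees model strategies and branching behavior. Angluin, Antonopoulos and Fisman [2] considered *derived* languages, which consist of the trees whose paths all lie in a given ω-word language. They reduced learning a derived language to learning the word language, provided the latter has a deterministic Büchi acceptor. Together with [11], this learns the derived weak languages.

We remove both restrictions, at the price of quasi-polynomial time. Our algorithm learns every deterministic parity tree language. This class contains all derived regular languages, languages that treat different directions differently, and languages that are not Borel [13].

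There are three obstacles.

1. *A rejected tree does not reveal a rejected path.* The search in [2] uses the fact that every cycle inside a rejecting Büchi cycle is rejecting. This fails already for co-Büchi acceptors. Section 5 gives a search for all parity conditions.
2. *The run on $w^\omega$ may need several copies of $w$ to close a cycle.* We therefore cannot cut and paste periods freely, and the usual remedy $w^{n!}$ is too long. Section 7 constructs contexts in which the answers are governed by a single state of the target.
3. *Hypotheses are nested, with one level per priority.* A direct recursion loses a factor at every level. Section 9 shows that logarithmically many target states control all the levels.

Our hypotheses take the form of the layered automata of Casares, Löding and Walukiewicz [5], who suggest learning as an application. We also use words that stabilize the rank of an unknown automaton. Closely related words, called common returns, are constructed for the separating words problem in [15]. We prove the version we need and claim no novelty for it.

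Sections 2 and 3 give definitions and state the results. Sections 4–7 develop the subprocedures, Section 8 gives the algorithm, and Section 9 proves it correct.

## 2. Definitions

### 2.1. Trees and acceptors

Let $D=\{1,\dots,d\}$. As in [2], an *ω-tree* assigns a symbol of $\Sigma$ to each edge of the complete $d$-ary tree. The *label* of a node is the $d$-tuple on its outgoing edges. We read a path as a word over $\Gamma=\Sigma^d\times D$, recording each label and the direction taken. A *regular* tree is given by a finite automaton that generates it.

After adding a rejecting sink, a deterministic parity tree acceptor (DPT) is a complete deterministic parity word acceptor (DPW) over $\Gamma$. It accepts a tree if it accepts every path. A path is accepted if the least priority seen infinitely often is even. We place priorities on transitions. An *alternating* acceptor accepts a tree if Eve wins the usual acceptance game against Adam.

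### 2.2. Graphs and systems

Graphs are finite and directed, and $|G|$ is the number of vertices of $G$. Paths are words over the edges. A *loop* is a closed path.

A *system over $G$* assigns a finite set of states to each vertex. To each edge and each state at its source, it assigns a state at its target and a priority. For a path $v$, we write $q\cdot v$ for the state reached from $q$, and $\operatorname{pr}(q,v)$ for the least priority seen, with $\operatorname{pr}(q,\varepsilon)=\infty$. This pair is the *effect* of $v$ at $q$. Paths with the same effect at $q$ are *twins at $q$*.

If $w$ is a nonempty loop and $q\cdot w^a=q$ with $a\ge1$, this run is a *cycle of $w$*. Its *parity* is that of $\operatorname{pr}(q,w^a)$.

## 3. Learning tree languages

Membership queries and counterexamples are regular trees. Equivalence queries are alternating parity tree acceptors.

**Theorem 3.1.** *There are a constant $c$ and a randomized algorithm that exactly learns every DPT language from membership and equivalence queries. With probability at least $1-\delta$ it halts, and at every moment it has used time at most $2^{(\log N)^c}$, where*
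$$N=n+d|\Sigma|^d+m+\log(1/\delta).$$
*Here $n$ is the size of a smallest DPT for the target, and $m$ is the size of the largest counterexample so far. The hypotheses have $N^{O(\log N)}$ states.*

A *restricted subset query* asks whether the language of a Büchi word acceptor is contained in the target. An *unrestricted* one also returns an ultimately periodic counterexample when the answer is no.

**Theorem 3.2.** *Let the target be recognized by a DPW with $n$ states. An unrestricted subset query with a Büchi acceptor $M$ can be answered using restricted subset queries, in expected time $2^{O(\log^3 n)}$ times a polynomial in the size of $M$. If $M$ is deterministic, so are all the queries.*

From now on, $N$ denotes a guessed bound. It exceeds the number of states, the number of priorities and a sufficiently large constant. For Theorem 3.1 it also exceeds $|\Gamma|$, the counterexample sizes and $2\log(1/\delta)$. We show that a correct guess fails with probability at most $2^{-N/2}$. The theorems follow by doubling $N$ and restarting whenever a step fails or a bound is exceeded.

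Put $\tau=\lfloor\log_2N\rfloor+1$. A quantity is *small* if it is at most $2^{(\log N)^{O(1)}}$. At any vertex there are at most $N^3$ pairs consisting of a state and the effect of a loop at that state.

## 4. Anchors

A *random word* over an alphabet $\Delta$ of $k$ letters is a concatenation of $\xi$ independent *blocks*. Each block has uniform letters and a length uniform in $[1,20\nu k^5]$. Both $\nu$ and $\xi$ are sufficiently large fixed powers of $N$.

**Lemma 4.1.** *Let $\Delta$ act on at most $\nu$ states, and let the set $X$ be reachable from every state by at most five letters. There is a map $h\mapsto h^*$ on $X$, with $h^*$ reachable from $h$, such that the following holds except with probability $\nu e^{-\xi/2\nu}$. The run of a random word from each state lies in $X^*=\{h^*:h\in X\}$ at the end of some block.*

*Proof.* Under uniform letters, the expected time to reach $X$ is at most $\theta=5k^5$. Divide the walk into excursions, each running from a visit to $X$ until just before the next. Let $h^*$ have the largest expected number of occurrences in an excursion from $h$. This number is at least $1/\nu$ times the expected length of the excursion.

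Put $\Lambda=4\nu\theta$. The excursions starting before time $\Lambda$ have expected total length at least $\Lambda-\theta$. Their part from time $\Lambda$ onward has expected length at most $\theta$. So the expected number of visits to $X^*$ before time $\Lambda$ is at least $(\Lambda-\theta)/\nu-\theta\ge\Lambda/2\nu$. Starting the clock after the first letter of a block, we see that the block ends in $X^*$ with probability at least $1/2\nu$, whatever came before. ∎

Whenever we draw a random word, the actions and sets $X$ used to analyze it will be determined by the past and $N^{O(1)}$ further bits. We choose $\xi$ so that the conclusion holds for all values of those bits, except with probability $2^{-N}$. The number of draws is small, so we assume that none fails.

We also use a *halving observation*. Suppose each element of a set $V$ has a successor other than itself, possibly outside $V$. Take a maximal family of disjoint successor edges within $V$, and let $V'$ be their heads. Then $|V'|\le|V|/2$, and every element reaches $V'$ or leaves $V$ within two steps.

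**Lemma 4.2.** *Let a finite set $Y$ of loops act by partial maps on at most $N$ states. Without knowing the action, one can construct a product $z=\mathrm{Anchor}(Y)$ of $(N+|Y|)^{O(\log N)}$ members of $Y$ such that $yz$ permutes the image of $z$ for every $y\in Y\cup\{\varepsilon\}$.*

*Proof.* Complete the action with a sink, and let $P$ be the set of ordered pairs of states. Put $Y'=Y\cup\{\varepsilon\}$. We construct sets of words $A_j$. For the analysis we also construct sets $X_j\subseteq P$ of *hubs* such that:

(∗) for all $p\in P$ and $a\in A_j$, there are $b,c\in A_j$ with $p\cdot b\in X_j$ and $p\cdot bc=p\cdot a$.

Start with $A_0=\{\varepsilon\}$ and $X_0=P$. Given $A_j$, draw a random word $Z$ over $\Delta=A_j\cup A_jY'A_j$. Write $Z=\pi_i\sigma_i$ for its split after block $i$, and set
$$A_{j+1}=\{\sigma_iZ^e\pi_k: 1\le i,k\le\xi,\ \nu\le e<2\nu\}.$$

Consider reachability under the semigroup $\mathcal S_j=A_j(Y'A_j)^*$. Note that $\mathcal S_{j+1}\subseteq\mathcal S_j$. Call a hub *final* if it reaches no other hub. A nonfinal hub reaches another hub by a single letter of $\Delta$: split every $A_j$-factor of the route using (∗), and take the first change of hub.

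By the halving observation, there is a set $X$, consisting of the final hubs and at most half of the others, that every $p$ reaches within three letters. Put $X_{j+1}=X^*$.

To verify (∗), let $a=\sigma_iZ^e\pi_k$. The element $p\cdot\sigma_iZ^\nu$ is periodic under $Z$, and its run is in $X^*$ after some block $l$. Take $b=\sigma_iZ^\nu\pi_l$ and $c=\sigma_lZ^{e'}\pi_k$, where $\nu+1+e'\equiv e$ modulo the period.

Let $g_j$ count the minimal nonempty $\mathcal S_j$-closed subsets of $P$. Each contains a hub, and distinct final hubs lie in distinct such sets. Also $g_{j+1}\ge g_j$. Hence
$$0\le|X_{j+1}|-g_{j+1}\le(|X_j|-g_j)/2.$$
After $J=O(\log N)$ stages, every hub lies in a minimal closed set. By (∗), so does $p\cdot a$ for all $p\in P$ and $a\in A_J$.

Take $z=aa$ with $a\in A_J$. The diagonal is closed, so a minimal closed set containing an unequal pair contains only unequal pairs. Since $ayz\in\mathcal S_J$, states kept distinct by $z$ are kept distinct by $zyz$. This applies to the sink as well, so $yz$ is defined and injective on the image of $z$.

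Finally, $|A_j|=N^{O(1)}$, so each stage multiplies lengths by $(N+|Y|)^{O(1)}$. ∎

If $Y$ has a nonempty member $y$, we may replace $z$ by $zyz$ to make it nonempty. By our convention on random words, $z$ works simultaneously for all the partial actions considered below.

**Lemma 4.3.** *Let $z=\mathrm{Anchor}(Y)$, and let $I$ be its image in a system. There is a function $\chi$ on $I$ such that, for all $p\in I$ and $y\in Y\cup\{\varepsilon\}$,*
$$\operatorname{pr}(p,yz)=\chi(p)=\chi(p\cdot yz).$$

*Proof.* Let $I_x$ be the image of $z$ when transitions of priority below $x$ are deleted. Put $\chi(p)=\max\{x:p\in I_x\}$. The word $yz$ permutes each $I_x$ using only priorities at least $x$. Thus it preserves $\chi$, and $\operatorname{pr}(p,yz)\ge\chi(p)$. A strict inequality would place $p\cdot yz$ in some $I_x$ with $x>\chi(p)$. ∎

## 5. Restricted subset queries

Consider a rooted graph $G$ and a system over it, all of whose states are reachable from an initial state at the root. Fix a vertex $o$. Suppose we may ask whether $PX^\omega$ contains a rejected path. Here $P$ is a set of equally long paths from the root to $o$, and $X$ is a set of equally long loops at $o$. Both are given by acyclic deterministic acceptors.

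**Lemma 5.1.** *If some rejected path visits $o$ infinitely often, then a rejected path $uv^\omega$, with $v$ a loop at $o$, can be found in time $2^{O(\log^3N)}$ times a polynomial in the size of $G$.*

*Proof.* Let $E(X)$ mean that some product of members of $X$ has an odd cycle. We decide this by letting $P$ be all paths to $o$ of length $k$, for each $k<N|G|$. Once $E(\{v\})$ holds, we find $u$ edge by edge, as in [2].

Call a loop $p$ *extendable* if $pc$ has an odd cycle for some loop $c$. Absorb the other copies of $pc$ on that cycle into $c$, and remove repetitions on either side of a least priority. This shows that we may take $|c|\le2N|G|$. So $p$ is extendable exactly when $E(pL_\ell)$ holds for some $\ell\le2N|G|$, where $L_\ell$ is the set of loops of length $\ell$.

For such $p$ and $\ell$, we can find a minimal $X\subseteq L_\ell$ with $E(pX)$. Maintain a set of permitted prefixes. Extend them all by one edge, and delete prefixes while $E$ remains true. At most $N$ survive each time, because an odd closed walk on the states at $o$ contains a simple odd cycle.

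The following procedure takes an extendable loop $\beta$. It maintains a set $W$, initially empty, such that $\beta c\beta$ is extendable for every $c\in W$.

> **Findlasso($\beta$).** Repeat $N^3+1$ times:
> 1. Let $z=\mathrm{Anchor}(\{c\beta:c\in W\})$, and write $\beta z=\beta c_1\beta\cdots c_r\beta$.
> 2. If $\beta z$ is not extendable, take the least $j$ for which $\beta c_1\beta\cdots c_j\beta$ is not. Recurse on $p_1=\beta c_1\beta\cdots c_{j-1}\beta$ and $p_2=\beta c_j\beta$, and stop.
> 3. If $E(\{\beta zc\})$ holds for some $c\in W$, output $\beta zc$.
> 4. Find a minimal $X$ with $E(\beta zX)$, and add it to $W$.

The procedure cannot exhaust its iterations. Otherwise, in some iteration every effect of a member of $X$ is already realized in $W$. Substituting twins gives an odd cycle over the words $c\beta z$ with $c\in W$. By Lemma 4.3, $\chi$ is constant and odd on this cycle. A single $c\beta z$ then has an odd cycle, so step 3 would have succeeded.

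It remains to bound the recursion. For each odd $x$, delete the transitions of priority below $x$, and keep the strongly connected components that contain priority $x$. Form the disjoint union of these components over all $x$. Let $\operatorname{rk}(p)$ be the size of the image of $p$ in this union. Then $p$ is extendable exactly when $\operatorname{rk}(p)>0$, and $\operatorname{rk}(\varepsilon)\le N^2$.

In step 2, the image of $p_1$ lies in that of $\beta$ and misses the domain of $c_j\beta$. Therefore
$$\operatorname{rk}(p_1)+\operatorname{rk}(p_2)\le\operatorname{rk}(\beta).$$
Both ranks are positive, so one recursive call halves the rank. Exploring the recursion from $\beta=\varepsilon$ to depth $2\tau$ thus finds an output. Each level multiplies lengths by $N^{O(\log N)}$. ∎

*Proof of Theorem 3.2.* First ask the restricted query with $M$. If the answer is no, let $G$ be the transition graph of $M$, and let the system be its reachable product with the target. Apply Lemma 5.1 at each accepting state $o$. The queries become Büchi acceptors when edges are replaced by their symbols. This preserves determinism if $M$ is deterministic. ∎

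## 6. Framework of the algorithm

Fix a target tree language $L$ with DPT $\mathcal T$.

### 6.1. Testing a loop

A *context* $c$ is a regular tree with a hole at one node. It is *valid* if $c[t]\in L$ for some $t$. In that case, $c[t]\in L$ exactly when $\mathcal T$ accepts $t$ from the state at the hole.

The learner keeps valid contexts $c_\rho$, trees $f_\rho$ with $c_\rho[f_\rho]\in L$, and test trees that distinguish these contexts pairwise. There are fewer than $N$ contexts. The first is the empty context, whose tree comes from an equivalence query with the empty language.

The indices $\rho$ are the vertices of a graph $R$. For some pairs of a vertex $\rho$ and a label $\sigma$, the learner knows a *witness* $\sigma(t_1,\dots,t_d)$ that is accepted in $c_\rho$. This gives an edge $e$ labeled $(\sigma,i)$ for each $i\in D$. Let $\langle e\rangle$ be the witness with a hole in place of $t_i$. The edge leads to the vertex whose context agrees with $c_\rho\langle e\rangle$ on all test trees. If there is no such vertex, $c_\rho\langle e\rangle$ becomes a new one.

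Composition defines a context $\langle u\rangle$ for each path $u$, and a regular tree $\langle w^\omega\rangle$ for each nonempty loop $w$.

Suppose $u$ leads from $\rho$ to $\rho'$, and some tree distinguishes $c_\rho\langle u\rangle$ from $c_{\rho'}$. Replace longer and longer prefixes of $u$ by the contexts of their end vertices. At some edge $e$ the answer changes, giving a test tree that separates $e$ from its present target. We can then *refine* $R$ by adding a vertex. Counting new vertices and new witnesses, $R$ changes $O(N^2)$ times.

The product of $R$ with $\mathcal T$ is a system over $R$. It also induces a system over any graph mapped into $R$. To *query* a loop $w$ at $\rho$ means to ask whether $c_\rho[\langle w^\omega\rangle]\in L$. The *sign* of $w$ is $0$ if so, and $1$ otherwise. Every loop whose sign is used below is queried.

We check all queries made since the last change of $R$ against one another. Let $w$ be a queried loop at $\rho$, let $u$ be a prefix of $w^{2N}$ ending at $\rho'$, and let $w'$ be a queried loop at $\rho'$. We check that

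- $c_\rho\langle u\rangle$ and $c_{\rho'}$ agree on $\langle w'^\omega\rangle$, and
- $c_\rho\langle uw'^N\rangle$ and $c_{\rho'}$ agree on $f_{\rho'}$.

A failure refines $R$. Call a state *verified* if it is reached from the hole of $c_\rho$ by such a prefix $u$. Call a cycle verified if all its states are. Let $\operatorname{Per}(w)$ be the set of starting states of verified cycles of $w$.

**Lemma 6.1.** *As long as no check fails, every queried loop $w$ has $\operatorname{Per}(w)\ne\emptyset$. Every cycle of $w$ starting at a verified state has parity equal to the sign of $w$.*

*Proof.* The run on $w^{2N}$ from the hole contains a verified cycle. Next, let a cycle of a queried loop $w'$ start at the state reached by $u$. It closes within $N$ copies of $w'$. By the second check, all side trees along $uw'^\omega$ are therefore accepted. The first check now says that the sign of $w'$ is the parity of this cycle. ∎

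In particular, queried rotations and powers of a loop have the same sign. When analyzing a procedure, we use the set of verified states at its end. This set is described by $N^{O(1)}$ bits.

### 6.2. Representing a hypothesis

A *component over $F$* is a strongly connected graph $H$ with a homomorphism to $F$, such that each edge of $F$ has at most one lift at each vertex of $H$. Write $h\cdot v$ for the end of the lift of $v$ from $h$. If this lift exists, $v$ is *readable* from $h$. The component is *reduced* if distinct vertices have distinct sets of readable paths.

A reduced component has a *synchronizing* path of length at most $|H|^2$, meaning a path that has a lift and whose lifts all end at one vertex. To obtain it, repeatedly append a path distinguishing two of the possible end vertices; compare [10]. By strong connectivity, any path readable from $h$ extends to a synchronizing path readable from $h$.

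An infinite path of $F$ is *covered* by $H$ if some suffix lifts to $H$. A loop $w$ is covered if $w^\omega$ is.

A *hypothesis* is a finite tree whose nodes are graphs. Its root is $R$, and each other node is a reduced component over its parent. The *sign of a node* is its depth modulo $2$. A path of a node is *uncovered* if no child covers it. Paths in nodes are determined by their starting vertex and their word over $\Gamma$.

The next construction follows [5], and its strategy goes back to [9].

**Lemma 6.2.** *A hypothesis can be converted in polynomial time into an alternating parity tree acceptor with these properties.*

1. *In an accepted tree, every path stays in $R$ and has a suffix with an uncovered lift to a node of sign $0$.*
2. *In a rejected tree, some path leaves $R$ or has a suffix with an uncovered lift to a node of sign $1$.*

*Proof.* The states are the vertices with no vertex above them in a child. A state determines a chain $h_0,h_1,\dots$ of vertices, one at each depth up to its own. Start at any state above the initial vertex of $R$.

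Adam chooses a direction, which determines a letter $a$. Let $j$ be greatest such that $h_j\cdot a$ exists, and reject if there is none. The transition has priority $j$. A new state at or above $h_j\cdot a$ is chosen by Eve if $j$ is odd, and by Adam otherwise.

Either player can use the following strategy. At each successive depth, choose a vertex that ends a path labeled by the longest possible suffix of the word read so far.

Suppose a player follows this strategy and loses, with least recurring priority $j$. Eventually the play follows a single path at depth $j$. If that path lifted to a child from some time $t$ onward, every later choice at depth $j+1$ would lie on a path that has survived since $t$. There are finitely many such paths, by determinism, and each recurrence of priority $j$ ends the chosen one. This is impossible, so the path at depth $j$ is uncovered.

Apply this to Eve in a rejected tree, and to Adam on each path of an accepted tree. ∎

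### 6.3. Processing a counterexample

A *violation* is an uncovered loop of a node whose sign differs from the sign of that node.

**Lemma 6.3.** *From a counterexample one can obtain either a change of $R$ or a violation. For a small hypothesis, the time is small. The length of the violation has a small bound depending only on $N$ and the size of the hypothesis.*

*Proof.* Let $G$ be the reachable product of the automaton generating the counterexample with $R$. Each vertex of $G$ specifies a subtree $t'$ and a vertex $\rho$.

*Positive counterexample.* Check that $c_\rho[t']\in L$ at every vertex, in breadth-first order. This holds at the root. A first failure, reached by an edge $e$ from $\rho_0$, distinguishes $c_{\rho_0}\langle e\rangle$ from $c_\rho$ and refines $R$. If a check succeeds where $R$ lacks the required edges, then $t'$ is a new witness.

Otherwise Lemma 6.2 gives an uncovered path in the product of $G$ with a node $H$ of sign $1$. It eventually stays in one strongly connected part $C$. Fix a vertex of $C$. From each child vertex above it, some path in $C$ is unreadable, since otherwise the infinite path would be covered. Product searches find such paths. Concatenating them, with return paths, to eliminate one surviving lift at a time gives an uncovered loop $w$ of polynomial length. We try every $H$ and $C$.

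The path $w^\omega$ lies in a subtree accepted from the hole of $c_\rho$. By Lemma 6.1, $w$ has sign $0$ and is a violation.

*Negative counterexample.* All its paths stay in $R$. We first check that the subtrees of the witnesses are accepted wherever they might be attached. For $j=1,\dots,N|G|$, cut the tree at depth $j$, attach the witness subtrees there, and ask a membership query.

Suppose $j$ is the first depth at which the answer is no. Witness subtrees at smaller depths are accepted. We can therefore descend from the root, each time keeping one child and replacing its siblings by witness subtrees, while preserving rejection. We obtain a path $u$ such that $\langle u\rangle$ rejects a witness belonging to the end vertex of $u$. This refines $R$.

If all answers are yes, the witness subtrees are accepted at every reachable state of the system over $G$. We can then answer the queries of Lemma 5.1. Take a deterministic safety acceptor for $PX^\omega$, trim its dead ends, unfold it, and attach witness subtrees in all missing directions. The resulting regular tree is in $L$ exactly when all paths in $PX^\omega$ are accepted.

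Trying every $o$, we find a rejected path $uw^\omega$ of the counterexample. If $w$ has sign $0$, then $\langle w^\omega\rangle$ distinguishes $\langle u\rangle$ from the context of its end vertex, and we refine $R$. Otherwise, by Lemma 6.2, a power of $w$ lifts to an uncovered loop in a node of sign $0$. This is a violation. ∎

## 7. Producing a component

Fix a graph $G$, a system and signs satisfying Lemma 6.1, and a loop $w$ of sign $s$ at a vertex $o$. Unless stated otherwise, loops in this section are at $o$. A loop is *good* if its sign is $s$, and *bad* otherwise.

### 7.1. Bases

A *base* consists of a loop $\Omega=v^{2N}$, where $v$ is good, and a set $U\ni\Omega$ of loops ending in $\Omega$. For the analysis, it comes with a partition of $\operatorname{Per}(\Omega)$ into *clusters*. Whenever $p,p'$ lie in one cluster, there must be a *connector* $u\in U$ with $p\cdot u=p'$ and $\operatorname{pr}(p,u)\equiv s\pmod2$.

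The *fresh base* of $v$ has $U=\{v^j:2N\le j<3N\}$ and singleton clusters.

A *letter* is a loop ending in $\Omega$. On a verified cycle of a product of letters, every state between letters lies in $\operatorname{Per}(\Omega)$. A set $A$ of letters is *certified* if each occurs in a known good product over $A$.

Let $A_0$ consist of the factors of all good products $uu'$ with $u,u'\in U$. This set is certified and contains $\Omega$. It also contains every connector, because a connector followed by a return connector is good.

A cluster is *closed* under $A$ if all letters of $A$ map it into itself. Its *level* is then the least $\operatorname{pr}(p,a)$ over its states $p$ and the letters $a\in A$.

If $A\supseteq A_0$, a random word over $A$ attains this level from every state of a closed cluster. To see this, redirect a pair $(p,a)$ attaining the level to a sink, and apply Lemma 4.1 with $X$ consisting of that sink.

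**Lemma 7.1.** *Given a certified set $A\supseteq A_0$, a procedure $\mathrm{Descend}(A)$ returns at most two bases, whose sets $\operatorname{Per}$ are contained in $\operatorname{Per}(\Omega)$. If no closed cluster has a level of parity $s$, then one of these bases halves $|\operatorname{Per}(\Omega)|$ or halves the number of clusters.*

*Proof.* Draw a random word $Z$ over $A$. We try to extend it to a good product, working up a balanced binary tree of its segments. Single letters have such extensions, since $A$ is certified.

Given adjacent segments $Z_1,Z_2$ and good products $Z_1c_1,Z_2c_2$, query
$$(c_1Z_1)^a(Z_2c_2)^b\qquad(1\le a,b\le N).$$
If one is good, rotate it to begin with $Z_1Z_2$. If none is good, then $\operatorname{Per}(c_1Z_1)$ and $\operatorname{Per}(Z_2c_2)$ are disjoint, by Lemma 6.1. In that case return their two fresh bases. One of them halves $|\operatorname{Per}(\Omega)|$.

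Otherwise we obtain a good product $v$ beginning with $Z$. Write $v=\pi_i\sigma_i$ for its split after block $i$ of $Z$. Return $\Omega'=v^{2N}$ and
$$U'=\{\Omega'\}\cup\{v^a\pi_i\sigma_kv^b: i,k\le\xi,\ N\le a<2N,\ 2N\le b<3N\}.$$
Singleton clusters are always valid for this base. Under the hypothesis of the lemma we can do better.

A closed cluster would contain a cycle of $v$ attaining its level, and that level would have parity $s$. So no cluster is closed. Let the letters act on $\operatorname{Per}(\Omega)\cup\{\bot\}$, sending to $\bot$ whatever leaves $\operatorname{Per}(\Omega)$. Each cluster has an exit to another cluster or to $\bot$.

Apply the halving observation to the clusters. Let $X$ contain $\bot$ and one state from each selected cluster. Using connectors, every state reaches $X$ within five letters. By Lemma 4.1, the run of $Z$ from each $p\in\operatorname{Per}(v)$ is in $X^*\setminus\{\bot\}$ after some block. Choose one such state for each $p$, and group the $p$ accordingly. There are at most half as many groups as there were clusters.

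If $p$ and $p'$ reach the same chosen state after blocks $i$ and $k$, then some $v^a\pi_i\sigma_kv^b\in U'$ leads from $p$ to $p'$. It traverses both cycles in full and uses no other transitions, so it is a connector. ∎

### 7.2. The procedure Explore

Explore runs a given subroutine, its *client*, many times. Each run receives a base and a good loop $\Phi$. The client may *test* a loop $y$. This queries all the loops
$$\Phi\,u\,y\Omega\,u'\qquad(u,u'\in A_0\cup\{\varepsilon\}).$$
We write $\mathrm{Pos}(y)$ if one of them is good, and $\mathrm{Neg}(y)$ if one is bad.

A test satisfying Pos *yields* the letter $y\Omega$. The client may instead submit $y$ in a split form $y_1\Omega y_2$. The test then yields both $y_1\Omega$ and $y_2\Omega$. A test is *short* if $|y|\le\ell$, where $\ell=\lambda+2\max_{u\in U}|u|$ and $\lambda$ is fixed by the client in advance.

> **Explore.** Begin with the fresh base of $w$. At each base, for $i=1,\dots,N^3+1$:
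> 1. Draw a random word $\Phi$ over $A_{i-1}$. If it is bad, call $\mathrm{Descend}(A_{i-1})$ and leave this loop.
> 2. Run the client.
> 3. Let $A_i$ be $A_{i-1}$ together with the letters yielded by short tests. Let $A_i^+$ also include those yielded by the other tests. Call $\mathrm{Descend}(A_i^+)$.
>
> Recurse on all returned bases, to depth $\tau^2$.

All these sets of letters are certified. The number of runs is at most $\varrho=N^{O(\log^2N)}$.

Suppose each run makes at most $T$ tests, of length at most $\kappa(|\Phi|+\ell)$. Since $|U|=N^{O(1)}$, the random words have $(NT)^{O(1)}$ letters. Each level of the binary tree in Descend multiplies lengths by at most $2N$. So each level of recursion multiplies $\ell$ by at most $\kappa(NT)^{O(\log N)}$. If $T$ and $\kappa$ are small, all lengths are at most a small factor times $\lambda+|w|$.

**Lemma 7.2.** *Some run is* faithful *in the following sense. There are a state $q\in\operatorname{Per}(w)$, a set of states $C$ and a priority $x$ such that the set of loops*
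$$K=\{y: q\cdot y\Omega\in C,\ \operatorname{pr}(q,y\Omega)\ge x\}$$
*has these properties.*

- **(F1)** *$K$ contains $(\Omega\Phi)^j$ for all $j\ge0$. For every $y\in K$ there is $u\in U$ with $q\cdot y\Omega u=q$ and $\operatorname{pr}(q,y\Omega u)\ge x$.*
- **(F2)** *Pos holds for every tested $y\in K$, and for every tested $y$ with $q\cdot y=q$ and $\operatorname{pr}(q,y)\equiv s\pmod 2$.*
- **(F3)** *For short tests, $\mathrm{Pos}(y)$, $\neg\mathrm{Neg}(y)$ and $y\in K$ are equivalent. If they hold for a split test $y_1\Omega y_2$, then $y_1\in K$.*
- **(F4)** *If Pos or Neg holds for a tested $y$, there is a state $p$ such that the same predicate holds for every tested twin of $y$ at $p$.*

*Proof.* We show that at each base there is either a faithful run or a call of Descend that achieves a halving. This suffices. The sets $\operatorname{Per}$ are nonempty and only shrink, so a chain of halvings contains at most $\tau^2$ bases.

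If $\Phi$ is bad, no closed cluster has a level of parity $s$, and Lemma 7.1 applies. Otherwise, choose an iteration in which $A_i$ realizes no new effect at any state. If no cluster is closed under $A_i^+$, Lemma 7.1 applies again.

So let $C$ be closed under $A_i^+$. It has the same level $x$ under $A_{i-1}$ and $A_i$. Since $\Phi$ attains $x$ from every state of $C$ and is good, $x$ has parity $s$. Fix $p_0\in C$, and put $q=p_0\cdot\Phi$. Property (F1) follows from closure and the connectors.

Suppose $p$ and $p\cdot y\Omega$ both lie in $C$. Connectors from $q$ to $p$ and from $p\cdot y\Omega$ to $p_0$ show that:

(†) one query in the test of $y$ has sign $\min(x,\operatorname{pr}(p,y\Omega))\bmod2$.

This gives (F2).

If a short test satisfies Pos, its letters belong to $A_i$. Hence $y\in K$, and $y_1\in K$ in the split case. Moreover, every query of this test has a cycle in $C$ with least priority $x$, so Neg fails. Since $\neg\mathrm{Neg}$ always implies Pos, (F3) follows.

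For (F4), first suppose $\mathrm{Pos}(y)$. Then $C$ is closed under $y\Omega$, so any query of the test has a cycle in $C$. Its least priority is $\min(x,\operatorname{pr}(p,y\Omega))$ for some $p\in C$. By (†), every tested twin at $p$ has a query of the same sign. This handles both predicates.

Now suppose $\neg\mathrm{Pos}(y)$, and let $y'$ be a tested twin at $q$. If $\neg\mathrm{Pos}(y')$, then $\mathrm{Neg}(y')$. Otherwise $q\cdot y\Omega=q\cdot y'\Omega\in C$. The query given by (†) at $q$ is bad for $y$, and hence also for $y'$. ∎

**Cutting a loop.** Suppose a predicate satisfies the conclusion of (F4) and holds for $y$. Let $\mathcal D$ be a deterministic finite acceptor, and put $B=2N|G||\mathcal D|+2$. While $|y|\ge2B$, divide $y$ into $B$ nearly equal parts. Try deleting the segment between each pair of division points. Keep a deletion that leaves a loop, preserves the state reached in $\mathcal D$, and preserves the predicate.

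Such a deletion exists. Mark an edge of least priority on the run from $p$. On one side of it, two division points agree in their vertex, system state and state of $\mathcal D$. Deleting between them gives a twin at $p$. After $O(B^3\log|y|)$ tests, the length is below $2B$.

### 7.3. The procedure Component

Let $W$ be a finite set of words over $\Gamma$. When $W$ is nonempty, paths of $G$ will be determined by their starting vertex and their word.

**Lemma 7.3.** *There is a procedure $\mathrm{Component}(G,o,w,W)$, taking small time on small inputs, that makes at most $\varrho$ runs. Each run either fails or outputs $(H,\iota,z)$, where:*

- *$H$ is a reduced component over $G$, with $|H|\le N|G|$ and a vertex $\iota$ above $o$;*
- *$z=\mathrm{Anchor}(Y)$ is good, and $Y$ is a set of loops of $H$ at $\iota$ that includes all such loops in $W$.*

*Some run has an output and a state $q\in\operatorname{Per}(w)$ such that:*

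- **(a)** *if paths $v,v'\in W\cup W\Gamma$ from $o$ end at the same vertex and are twins at $q$, then $\iota\cdot v=\iota\cdot v'$, or both are undefined;*
- **(b)** *every loop $v\in W$ with $q\cdot v=q$ and $\operatorname{pr}(q,v)\equiv s\pmod 2$ is readable from $\iota$.*

*If $W=\emptyset$, then $|z|$ is at most a small factor times $|G|^{O(1)}$, independently of $w$.*

*Proof.* We use the algorithm of Rivest and Schapire [14]. It learns a finite acceptor with $k$ states using at most $k$ conjectures, each with at most $k$ states. Its number of membership queries is polynomial in $k$, the alphabet size and the logarithm of the counterexample length. Each query is at most $k+1$ longer than the longest counterexample.

Our client runs this algorithm for $K$, which has an acceptor with at most $N|G|+1$ states. It answers membership queries about loops by Pos, and all others by no. A run that exceeds its bounds, or finds one of the assertions below to be false, is abandoned. We analyze a faithful run. Each conjecture is minimized, giving $\mathcal D$, and examined in three steps.

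*Step 1: the shape of $\mathcal D$.* Check that $\mathcal D$ accepts only loops at $o$. Let $\alpha$ range over shortest access words of its states. Let $e$ range over $\varepsilon$, shortest words separating pairs of states, and shortest words accepted from states. Compare $\mathcal D$ with $K$ on all words $\pi e$, where $\pi$ lies in $W\cup W\Gamma$, or is an $\alpha$, or has the form $\alpha\Omega u$ with $u\in U$. Also compare them on the split tests $\alpha\Omega e$. Choose $\lambda$ so that these tests, the results of cutting, and the learner's queries are all short. Any disagreement is a counterexample.

Suppose there is none. Then two words $\pi$ with the same residual in $K$ reach the same state. Let $H$ consist of the states from which acceptance is possible, and let $\iota$ be the initial state. This gives (a), and (F2) gives (b).

If $\alpha$ is accepted, then by (F1) some $\alpha\Omega u$ leads back to $\iota$. Thus $H$ is strongly connected, and $\alpha\Omega$ is readable. Conversely, if $\alpha\Omega$ is readable, some $\alpha\Omega e$ lies in $K$, so $\alpha$ is accepted by (F3). Acceptance is therefore determined by readability. Since $\mathcal D$ is minimal, $H$ is reduced.

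*Step 2: including $\Phi$.* Put $g=\Omega\Phi$. If $\mathcal D$ rejects $g^j$ for some $j\le|\mathcal D|$, cut this word preserving Pos. The result is a short counterexample. Otherwise $\mathcal D$ accepts all powers of $g$. Choose $1\le j\le|\mathcal D|$ with $\iota\cdot g^j=\iota\cdot g^{2j}=h$. Let $\varphi$ be a loop of $H$ that goes from $\iota$ to $h$, follows $g^{2j}$, and returns to $\iota$.

*Step 3: finding a good anchor.* Start with $Y$ consisting of a shortest nonempty loop of $H$ at $\iota$ and all such loops in $W$. Compute $z=\mathrm{Anchor}(Y)$. If $z$ is good, output $(H,\iota,z)$.

Otherwise make an inner call of Explore on $H$, starting from $z$, with sign $1-s$. Write $\mathrm{Pos}'$ for its positive predicate, and put
$$E=\{z(yz)^b:y\in Y,\ 0\le b<N\}.$$
The inner client tests $\varphi e$ for all $e\in E$. If none satisfies $\mathrm{Pos}'$, it cuts $\varphi$, preserving the predicate "$\mathrm{Pos}'(ye)$ fails for all $e\in E$". Its parameter $\lambda$ is chosen so that all its tests are short. There are two cases.

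*Some inner run finds $\mathrm{Pos}'(\varphi e)$.* We then have a bad loop of $H$ containing $\varphi$. Rotate it to $g^{2j}c$, where $c$ is a loop at $h$. The word $y=g^jcg^{j-1}$ is accepted by $\mathcal D$. Also $\Phi y\Omega$ is a rotation of the bad loop, so $\mathrm{Neg}(y)$ holds in the outer run. Cutting $y$ while preserving Neg gives a short counterexample to $\mathcal D$.

*No inner run does.* Add the results of all successful inner cuts to $Y$, and repeat Step 3 with this $Y$. Consider a faithful inner run, with state $q'\in\operatorname{Per}(z)$. By (F3), its cutting predicate depends only on the effect at $q'$, so the cut succeeds. Every old $y\in Y$ fails the predicate. Indeed, by Lemma 4.3, some $(yz)^{b+1}$ fixes $q'$ with least priority $\chi(q')\equiv1-s$, and (F2) applies. So $Y$ gains a new effect at $q'$. This case can occur at most $N^3$ times.

Thus a faithful outer run produces an output. Each repetition adds at most $\varrho$ loops to $Y$, each of length polynomial in $N|G|$. This gives the bound on $|z|$. The numbers of tests are small, since they depend on word lengths only logarithmically. Lengths in an inner call are at most a small factor times $|\varphi|+|z|+\max_{y\in Y}|y|$. Hence the outer parameter $\kappa$ is small too. ∎

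### 7.4. Shortening a loop

**Lemma 7.4.** *Let $G$ be a small graph whose edges stand, consistently, for nonempty paths of $R$ of small length. Mark one edge. Given a loop of small length through the marked edge, one can find in small time another such loop with the same sign. Its number of edges has a small bound depending only on $N$ and $|G|$.*

*Proof.* Let $s$ be the given sign. Give the system a register that stores the least priority since the last marked edge. A marked edge emits the minimum of the register and its own priority, and resets the register. Every other edge emits a fixed larger priority of parity $1-s$.

Keep the signs of loops that use the marked edge, and give all other loops sign $1-s$. Call a transition verified if the underlying run visits only verified states. Lemma 6.1 then holds for the new system, which has $N^{O(1)}$ states per vertex. Apply Lemma 7.3 with this larger bound and $W=\emptyset$, and take any output $z$. ∎

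## 8. The algorithm

The algorithm works in *phases*. During a phase, $R$ and a set $W\ni\varepsilon$ of words over $\Gamma$ are fixed, and the hypothesis grows from its root.

Every nonroot node $H$ comes from an output $(H,\iota,z)$ of Component. It also has a *key* $\mu$, a path of its parent that is synchronizing for $H$. Let $h_\mu$ be the vertex at which the lifts of $\mu$ end. If $H$ has sign $s$, we expect two rules to hold.

- **(Z)** Every loop of $H$ containing the path $z$ from $\iota$ has sign $s$.
- **(K)** Every loop of the parent that has sign $s$ and contains $\mu$ is covered by $H$.

### 8.1. Evidence against a rule

Suppose a loop breaks (Z). Apply Lemma 7.4 to $H$ with an additional marked edge standing for $z$. We get a loop $zc_1zc_2\cdots zc_r$ of sign $1-s$. The *evidence* is the set of prefixes of the $c_i$.

Suppose a loop breaks (K), and rotate it to $\mu c$. Then $c\mu$ is not readable from $h_\mu$. Form the disjoint union of $H$ and its parent $F$. Wherever an edge of $F$ has no lift at a vertex above its source, add that edge from this vertex into $F$. Add a marked edge standing for $\mu$, from its source in $F$ to $h_\mu$.

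The word $\mu c\mu c$ gives a loop of this graph. Lemma 7.4 produces a *shortened loop* $\gamma=\mu c_1\cdots\mu c_r$ of sign $s$, with $c_1$ unreadable from $h_\mu$. The *evidence* is the set of words $v$ such that $\mu v$ is a prefix of $\gamma^N$.

### 8.2. The procedure Audit

Audit checks the rules on a particular family of words. Consider a vertex $h_k$ of a node $H_k$ at depth $k\ge1$. Let $(H_i,h_i)$ be its projections to the depths $i\le k$.

For $1\le i\le k$, let $E_i$ contain $\varepsilon$ and a shortest distinguishing path for each pair of vertices of $H_i$. For each $v\in W\cup W\Gamma$ and $e\in E_i$ with $ve$ readable from $h_i$, form a *test loop* $y=ver$ of depth $i$. Here $r$ returns to $h_i$ after following both the anchor and the key of $H_i$.

Consider every sequence $k=b_0\ge b_1\ge\dots\ge b_l\ge1$ with $l\le\tau$. Put $\beta_0=\varepsilon$ and
$$\beta_{j+1}=\mathrm{Anchor}\bigl(\{(y\beta_j)^{2N}: y\text{ a test loop of depth in }[b_{j+1},b_j]\}\bigr).$$
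For a test loop $y$ of depth $i\le b_j$, the word $y\beta_j$ is a loop of $H_i$ at $h_i$. Call it a *probe* of depth $i$ on $\beta_j$.

Doing this for all nodes and vertices, Audit collects:

1. the nonempty words $\beta_j$ and all probes;
2. the products $w^aw'^b$ of two probes, for $1\le a,b\le N$;
3. for each probe $w=ver\beta_j$, the words $(v'er\beta_j)w^a$ with $v'\in W\cup W\Gamma$ and $1\le a\le2N$.

It queries each word wherever it is a loop of a node, and checks (Z) and (K). It *passes* if no rule is broken. For small data, this takes small time.

### 8.3. Adding a child

> **Addchild($F,\gamma_0$)**, where $\gamma_0$ is a violation at a vertex $f$ of $F$.
>
> Set $\gamma=\mu=\gamma_0^{N|F|}$. Make up to $\varrho N^3$ trials:
> 1. Record the prefixes of $\gamma^N$. Call $\mathrm{Component}(F,f,\gamma,W)$, and choose one of its runs uniformly. If it has no output $(H,\iota,z)$, or $\mu$ is not readable from $\iota$, go to the next trial.
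> 2. Extend $\mu$ to a synchronizing path $\mu'$ readable from $\iota$. Attach $H$ provisionally, with key $\mu'$. Check (K) on all loops $\mu'c$ with $c\in W$, and run Audit. Stop checking at the first broken rule.
> 3. If no rule is broken, keep $H$ and return.
> 4. If a rule of an older node is broken, record its evidence and end the phase.
> 5. Otherwise remove $H$. If (Z) was broken, record its evidence. If (K) was broken, replace $\gamma$ by the shortened loop, and replace $\mu$ by the shortest prefix of that loop not readable from $\iota$.
>
> If the trials are exhausted, end the phase.

The path $\mu$ only grows, and it is always a prefix of $\gamma$.

> **Main loop.** Start with $W=\{\varepsilon\}$. Ask an equivalence query with the acceptor of Lemma 6.2, and halt if the answer is yes. Otherwise apply Lemma 6.3, call Addchild on the violation, and repeat.
>
> When a phase ends, add the recorded words to $W$ and delete all nonroot nodes. Whenever $R$ changes, restart with the new $R$ and $W=\{\varepsilon\}$.

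## 9. Correctness

We first bound the size of a hypothesis that passes Audit. We then show that every phase ending adds new information to $W$.

### 9.1. Bounding the hypotheses

**Lemma 9.1.** *For each vertex $h_k$ considered by a completed Audit, there are states $q_1,\dots,q_k$, forming at most $\tau$ constant stretches, with the following property. For each $i$ there is a word $\beta_j$ such that $q_i\in\operatorname{Per}(w)$ for all probes $w$ of depth $i$ on $\beta_j$.*

*Proof.* We choose the $b_j$ successively. Suppose all probes on $\beta_j$ have a common state in their sets $\operatorname{Per}$. Then use it for all depths up to $b_j$, and stop.

Otherwise, let $b_{j+1}$ be greatest such that the probes of depths in $[b_{j+1},b_j]$ have no common state. Those of depths in $(b_{j+1},b_j]$, if there are any, do have one. Use it for those depths.

Restrict the system to verified states, and let $I_j$ be the image of $\beta_j$. For a probe $w$ on $\beta_j$, the image of $w^{2N}$ is $\operatorname{Per}(w)\subseteq I_j$. If the depth of $w$ lies in $[b_{j+1},b_j]$, then $w^{2N}\beta_{j+1}$ permutes $I_{j+1}$. So every state of $I_{j+1}$ has a $\beta_{j+1}$-preimage in each of these sets $\operatorname{Per}(w)$.

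These sets have no common state, so every state of $I_{j+1}$ has at least two preimages in $I_j$. Thus $|I_{j+1}|\le|I_j|/2$. By Lemma 6.1 these images are nonempty, so the construction stops with $j<\tau$. ∎

This count resembles Hajnal's lemma on maximum independent sets [8].

Let $S$ be a nonempty set of states at a vertex $\rho$ of $R$. Two words are *twins on $S$* if they are twins at every state of $S$, or if neither is readable in $R$ from $\rho$. We say that $S$ *determines* a vertex $h_k$ above $\rho$ if all twins $v,v'\in W\cup W\Gamma$ on $S$ satisfy
$$h_i\cdot v=h_i\cdot v'\qquad(0\le i\le k),$$
where both sides may be undefined. Any such $S$ determines $\rho$ itself.

**Lemma 9.2.** *If Audit passes, every vertex is determined by at most $\tau$ states, and the hypothesis has $N^{O(\log N)}$ vertices.*

*Proof.* Use the states and probes of Lemma 9.1. By (Z), probes of depth $i$ have sign $i\bmod2$.

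*Determination.* Let $v,v'$ be twins on $\{q_1,\dots,q_k\}$. Assume inductively that they agree at depth $i-1$. Suppose $ve$ is readable from $h_i$, where $e\in E_i$. Take its probe $w=ver\beta_j$, and take $a\le N$ with $q_i\cdot w^a=q_i$.

The word $(v'er\beta_j)w^{2a-1}$ is a loop of $H_{i-1}$ and has the same effect at $q_i$ as $w^{2a}$. It therefore has sign $i\bmod2$. By (K), it is covered by $H_i$. The key in the last copy of $w$ forces the lift to reach $h_i$ at the end of that copy. The next repetition shows that $v'e$ is readable from $h_i$.

The argument is symmetric in $v$ and $v'$. By the choice of $E_i$, we get $h_i\cdot v=h_i\cdot v'$.

*Depth.* Fix one probe at each depth. Suppose $q_i=q_{i+1}$, and take powers of the two probes that fix this state. Their product is a loop of $H_i$ containing its anchor, so it has sign $i\bmod2$. Hence the least priority on the cycle of depth $i$ is smaller than that on the cycle of depth $i+1$. Each constant stretch thus has length at most $N$, and $k\le N\tau$.

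*Size.* We claim that the sequence $q_1,\dots,q_k$ identifies the node and the vertex. Suppose $(H'_k,h'_k)$ has the same sequence. The projections to depth $0$ agree. Assume that those to depth $i-1$ agree.

Take probes $w,w'$ of depth $i$ for the two chains, and powers $w^a,w'^b$ that fix $q_i$. Their product has sign $i\bmod2$ and contains both keys. By (K), both $H_i$ and $H'_i$ cover it.

If these nodes were different, the older would read the key of the newer. That key begins with $\gamma_0^{N|F|}$, where $F$ is their parent and $\gamma_0$ is the violation that created the newer node. The older node has at most $N|F|$ vertices, so it would cover $\gamma_0$. This contradicts the definition of a violation. Hence $H_i=H'_i$.

After $w^a$, the lift is at $h_i$. We may choose $w'$ to begin with any $e\in E_i$ readable from $h'_i$, so every such $e$ is readable from $h_i$. By symmetry, $h_i=h'_i$. This proves the claim.

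There are at most $N^2$ states over $R$. The number of sequences of length at most $N\tau$ with at most $\tau$ constant stretches is therefore $N^{O(\log N)}$. ∎

### 9.2. Progress between phases

Call a word *familiar* if it has a twin in $W$ on every set $S$ of at most $\tau+2$ states at a vertex of $R$. There are only $N^{O(\log N)}$ such sets and tuples of effects on them. Hence $W$ can receive an unfamiliar word in at most $N^{O(\log N)}$ phases.

**Lemma 9.3.** *Suppose $S$ determines $h_k$, $|S|\le\tau+2$, and every prefix of $v$ is familiar. Then $v$ has a twin $w\in W$ on $S$ with $h_i\cdot w=h_i\cdot v$ for all $i\le k$.*

*Proof.* For $v=\varepsilon$, take $w=\varepsilon$. Suppose $w$ works for $v$, and let $w'\in W$ be a twin of $va$ on $S$. Then $w'$ and $wa$ are twins on $S$. So $h_i\cdot w'=h_i\cdot wa=h_i\cdot va$. ∎

**Lemma 9.4.** *Let $H$ be a node of sign $s$.*

1. *If $\iota$ is determined by at most $\tau+1$ states, then evidence against (Z) contains an unfamiliar word.*
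2. *If $H$ was kept by Addchild, then evidence against (K) contains an unfamiliar word.*

*Proof.* Suppose all the evidence is familiar.

(1) Take a verified cycle of $zc_1\cdots zc_r$. It has parity $1-s$. Let $p$ be the state before an occurrence of $c_i$ on this cycle. Add $p$ to the determining set, and apply Lemma 9.3. We obtain a twin of $c_i$ at $p$ that belongs to $W$ and is a loop at $\iota$. It therefore belongs to the set $Y$ from which $z$ was built.

This holds at every occurrence. By Lemma 4.3, the least priority on the cycle is $\chi(p)$. That is also the least priority on the cycle of $z$ through the verified state $p$. It therefore has parity $s$, a contradiction.

(2) Let $\gamma$ be the shortened loop. Choose $p\in\operatorname{Per}(\gamma)$ and $a\le N$ with $p\cdot\gamma^a=p$. Write $\gamma^a=\mu v$, so that $v$ is not readable from $h_\mu$.

By Lemma 9.2, at most $\tau$ states determine $h_\mu$. Add $p\cdot\mu$ to them, and take the twin $w\in W$ of $v$ given by Lemma 9.3. Then $\mu w$ is a loop of the parent, and it fixes $p$ with least priority of parity $s$. It is not covered by $H$, because $w$ is not readable from $h_\mu$. But Addchild queried $\mu w$ and found that it obeys (K). This contradicts Lemma 6.1. ∎

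**Lemma 9.5.** *Except with probability $2^{-N}$ per call of Addchild, a call that ends a phase records an unfamiliar word.*

*Proof.* If a rule of an older node is broken, apply Lemmas 9.2 and 9.4. Suppose instead that the trials are exhausted and all recorded words are familiar.

Each trial chooses a run satisfying (a) and (b) of Lemma 7.3 with probability at least $1/\varrho$. Except with probability $2^{-N}$, more than $N$ trials do so. Consider one of them, with output $(H,\iota,z)$ and state $q\in\operatorname{Per}(\gamma)$. Add $q$ to a set of at most $\tau$ states determining $f$. By (a), the resulting set determines $\iota$.

Let $\gamma'$ be the current value or a later value of $\gamma$, and suppose $q\in\operatorname{Per}(\gamma')$. Some $\gamma'^a$ with $a\le N$ fixes $q$ with least priority of parity $s$. Its prefixes were recorded. By Lemma 9.3 and (b), it is readable from $\iota$.

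Taking $\gamma'=\gamma$ shows that $\mu$ is readable, so this trial is not skipped. By Lemma 9.4(1), it does not break (Z) for $H$. It must therefore break (K) for $H$. Every later value of $\gamma$ then begins with a path that is not readable from $\iota$, so its set $\operatorname{Per}$ does not contain $q$.

These trials thus have pairwise different states $q$ at the vertex $f$. There are fewer than $N$ such states, a contradiction. ∎

### 9.3. Correctness of the algorithm

*Proof of Theorem 3.1.* The graph $R$ changes $O(N^2)$ times. Between changes there are $N^{O(\log N)}$ phases, by Lemma 9.5. Within a phase, each violation adds a node or ends the phase. By Lemma 9.2, a phase therefore has $N^{O(\log N)}$ equivalence queries. So the algorithm eventually receives the answer yes.

It remains to see that $W$ stays small. The following quantities have small bounds that do not depend on $W$:

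- the sizes of hypotheses, by Lemma 9.2, and hence of provisional nodes;
- the lengths of violations, by Lemma 6.3;
- the number of trials;
- the number and lengths of the pieces $c_i$ in Section 8.1, by Lemma 7.4.

Each trial lengthens $\mu$ by at most a synchronizing extension and one piece. So the lengths of keys and of the loops $\gamma$ also have small bounds independent of $W$. The anchors $z$ do depend on $W$, but they are never recorded. Each phase thus adds a small number of words of small length, with bounds that do not grow from phase to phase.

Consequently $W$ remains small, and every procedure receives small inputs and takes small time. The checks of Section 6.1 add polynomial overhead. The number of random events used is small, and each fails with probability at most $2^{-N}$. The total failure probability is therefore at most $2^{-N/2}$, as required in Section 3. ∎

## 10. Discussion

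All deterministic parity tree languages can be learned in quasi-polynomial time using only membership and equivalence queries. In particular, this holds for every derived regular language and, taking $d=1$, for deterministic parity word acceptors. The same techniques extend the simulation of unrestricted subset queries in [2] from deterministic Büchi targets to all regular ω-word languages.

Our algorithm is randomized, its running time is not polynomial, and its hypotheses are alternating rather than deterministic. We have not optimized the exponent in Theorem 3.1. The main open question is whether polynomial time is possible. A first test is Theorem 3.2 for deterministic co-Büchi targets. Another question is how far learnability extends toward nondeterministic tree acceptors, where rejection need not be witnessed by a single path.
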